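# The subgradient double projection method: a short proof of a corrected convergence theorem, and counterexamples in infinite dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng stated that the subgradient double projection method converges weakly to a solution of a variational inequality in any Hilbert space. The hypotheses are that a solution exists and that the mapping is continuous, is bounded on bounded sets and satisfies a Minty-type inequality. We show that this statement holds in a given Hilbert space if and only if the space is finite-dimensional. We give a short convergence proof in an arbitrary Hilbert space under two further assumptions: uniform continuity on bounded sets and demiclosedness of the residual at zero. Both are automatic in finite dimension, and also for weak-to-norm sequentially continuous mappings. Two counterexamples show that in infinite dimension neither assumption can be omitted, even for pseudomonotone mappings.

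**MSC:** 47J20; 65K15; 90C30

**Keywords:** variational inequalities; double projection algorithm; weak convergence; demiclosedness; counterexample

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $f:H\to H$ is a mapping. The symbols $\to$ and $\rightharpoonup$ stand for norm and weak convergence, and $P_C$ is the metric projection onto $C$. The problem $VI(C,f)$ asks for $x^*\in C$ with

$$\langle f(x^*),v-x^*\rangle\ge0\quad\text{for all }v\in C. \tag{1.1}$$

We denote its solution set by $\mathrm{SOL}(C,f)$.

The double projection method of Solodov and Svaiter [1] uses a line search to find a hyperplane separating the current point from the solutions. He [2] and Zheng [3] proposed other hyperplanes. Following the subgradient extragradient method of Censor *et al.* [4], Zheng [5] then replaced $C$ in the second projection by a halfspace containing it. The main theorem of that paper, [5, Theorem 4.1], asserts weak convergence to a solution in every Hilbert space under assumptions (A1)-(A3), recalled in Section 3.

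**That theorem is false as stated, so it cannot be proved in its printed generality.** Its proof uses norm continuity at two places where more is needed. One is a passage to the limit in $f$ along a weakly convergent sequence. The other is the inference from $x^k-w^k\to0$ to $f(x^k)-f(w^k)\to0$. We prove the following instead.

- The theorem holds under (A1)-(A3) alone if $\dim H<\infty$. It holds in every Hilbert space if continuity is understood as weak-to-norm sequential continuity (Corollary 4.1).
- More generally, it holds if $f$ is also uniformly continuous on bounded sets and the residual is demiclosed at zero (Theorem 4.1).
- In every infinite-dimensional Hilbert space, and for all admissible parameters, it fails if either of these two assumptions is omitted (Theorem 5.1).

Both added assumptions are familiar. Iusem and Nasri [6] and Shehu and Iyiola [7] use uniform continuity on bounded sets for related methods with monotone mappings. Demiclosedness is a classical hypothesis for fixed point iterations [8], and Bauschke *et al.* [9, Example 3.2] show that it can fail for a subgradient projector. Vuong [10] treats the extragradient method for Lipschitz pseudomonotone mappings by assuming sequential weak continuity.

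The closest convergence proofs we know are [5, Section 4] and, for a related algorithm, [7, Section 4]. We keep the Fejér scheme of [1], and our Lemma 4.1 condenses the separation calculation of [2, 5]. The simplification lies in what follows it. The proofs in [5, 7] use He's estimate for the distance to a sublevel set, and then argue along subsequences according to the limiting behavior of the step sizes. We replace the first step by the Cauchy-Schwarz inequality and the second by the single estimate (4.2), valid at every iteration. In the counterexamples we construct the orbit first and the mapping afterwards, an idea that goes back at least to Genel and Lindenstrauss [11].

## 2 Preliminaries

Let $\Omega\subset H$ be nonempty, closed and convex. Then $P_\Omega$ is nonexpansive, and $P_\Omega(x)$ is the unique point of $\Omega$ such that

$$\langle x-P_\Omega(x),v-P_\Omega(x)\rangle\le0\quad\text{for all }v\in\Omega; \tag{2.1}$$

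see [12]. Expanding a square gives

$$\|P_\Omega(x)-v\|^2\le\|x-v\|^2-\|x-P_\Omega(x)\|^2\quad\text{for all }v\in\Omega. \tag{2.2}$$

For a fixed $\mu>0$, define the residual

$$r(x)=x-P_C(x-\mu f(x)).$$

By (2.1), its zeros are exactly the solutions of (1.1).

**Lemma 2.1** (Opial [13]) *Let $\{x^k\}$ be bounded, and suppose that $\|x^k-u\|$ converges for every weak cluster point $u$ of $\{x^k\}$. Then $\{x^k\}$ converges weakly.*

*Proof* If $u$ and $v$ are weak cluster points, then $\|x^k-u\|^2-\|x^k-v\|^2$ converges, and hence so does $\langle x^k,u-v\rangle$. The limit equals both $\langle u,u-v\rangle$ and $\langle v,u-v\rangle$, so $u=v$. A bounded sequence with only one weak cluster point converges weakly. □

As in [5], we write $C=\{x: c(x)\le0\}$, where $c:H\to\mathbb R$ is convex and has a subgradient at every point.

## 3 The subgradient double projection algorithm

The hypotheses of [5] are as follows.

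**Assumption**

- (A1) $\mathrm{SOL}(C,f)\ne\emptyset$.
- (A2) $\langle f(z),z-x^*\rangle\ge0$ whenever $x\in H$, $z$ lies on the segment $[x,x-r(x)]$ and $x^*\in\mathrm{SOL}(C,f)$.
- (A3) $f$ is continuous and maps bounded sets to bounded sets.

The two further assumptions are these.

- (A4) $f$ is uniformly continuous on bounded sets.
- (A5) If $u^n\rightharpoonup u$ and $r(u^n)\to0$, then $r(u)=0$.

**Algorithm 3.1** ([5]) Fix $x^0\in C$, $\alpha>0$, $\beta\ge0$, $\sigma>0$, $\mu\in(0,1/\sigma)$ and $\gamma\in(0,1)$. Put $\kappa=\alpha(1-\mu\sigma)>0$. For $k=0,1,\dots$, do the following.

Step 1. Put $r^k=r(x^k)$ and $y^k=x^k-r^k$. Stop if $r^k=0$.

Step 2. Let $m_k$ be the least integer $m\ge0$ with

$$\langle f(x^k)-f(x^k-\gamma^m r^k),r^k\rangle\le\sigma\|r^k\|^2. \tag{3.1}$$

Put $\eta_k=\gamma^{m_k}$ and $z^k=x^k-\eta_kr^k$.

Step 3. Choose $\xi^k\in\partial c(x^k)$ and put

$$
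\begin{aligned}
d^k&=\alpha\eta_kr^k+\beta f(x^k)+\alpha\mu f(z^k),\\
H_k&=\{v:\langle d^k,x^k-v\rangle\ge\kappa\eta_k\|r^k\|^2\},\\
C_k&=\{v:c(x^k)+\langle\xi^k,v-x^k\rangle\le0\}.
\end{aligned}
$$

Compute $\hat x^k=P_{C_k\cap H_k}(x^k)$ and set $x^{k+1}=\hat x^k$.

**Remark 3.1** Under (A3) the line search is finite, since the left side of (3.1) tends to $0$ as $m\to\infty$. Lemma 4.1 shows that $C_k\cap H_k$ is nonempty under (A1) and (A2). The algorithm stops only at a solution, so we consider infinite sequences from now on.

## 4 Convergence of the subgradient double projection algorithm

**Lemma 4.1** *Under (A2), every solution $x^*$ lies in $C_k\cap H_k$.*

*Proof* The subgradient inequality gives $C\subset C_k$. Omit the index $k$. By (A2), both $\langle f(x),x-x^*\rangle$ and $\langle f(z),z-x^*\rangle$ are nonnegative. Together with (2.1), this gives

$$\langle r,y-x^*\rangle\ge\mu\langle f(x),y-x^*\rangle\ge-\mu\langle f(x),r\rangle,\qquad \langle f(z),x-x^*\rangle\ge\eta\langle f(z),r\rangle.$$

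Since $x=y+r$, these inequalities and (3.1) yield

$$\langle d,x-x^*\rangle\ge\alpha\eta\bigl(\|r\|^2-\mu\langle f(x)-f(z),r\rangle\bigr)\ge\kappa\eta\|r\|^2.\qquad\square$$

**Lemma 4.2** *Assume (A1)-(A4). If $\{x^k\}$ is bounded and $x^k-\hat x^k\to0$, then $r^k\to0$.*

*Proof* By (A3), the sequences $\{r^k\}$, $\{z^k\}$ and $\{d^k\}$ are bounded. Since $\eta_k\le1$ and $\hat x^k\in H_k$,

$$\kappa\|\eta_kr^k\|^2\le\kappa\eta_k\|r^k\|^2\le\|d^k\|\,\|x^k-\hat x^k\|\to0. \tag{4.1}$$

For every $k$ we have

$$\|r^k\|\le\|\eta_kr^k\|+\sigma^{-1}\bigl\|f(x^k)-f(x^k-\gamma^{-1}\eta_kr^k)\bigr\|. \tag{4.2}$$

Indeed, if $m_k=0$, the first term on the right equals $\|r^k\|$. Otherwise (3.1) fails for $m=m_k-1$, so the second term exceeds $\|r^k\|$. Both terms tend to $0$ by (4.1) and (A4). □

**Theorem 4.1** *Under (A1)-(A5), every infinite sequence $\{x^k\}$ generated by Algorithm 3.1 converges weakly to a point of $\mathrm{SOL}(C,f)$.*

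*Proof* For every solution $x^*$, Lemma 4.1 and (2.2) give

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\|x^k-\hat x^k\|^2. \tag{4.3}$$

Thus $\|x^k-x^*\|$ converges, $\{x^k\}$ is bounded and $x^k-\hat x^k\to0$. By Lemma 4.2 and (A5), every weak cluster point is a solution. Apply Lemma 2.1. □

**Corollary 4.1** *Assume (A1)-(A3). The conclusion of Theorem 4.1 holds in each of the following cases:*

1. *$\dim H<\infty$;*
2. *$u^n\rightharpoonup u$ implies $f(u^n)\to f(u)$;*
3. *$f$ satisfies (A4) and is monotone, that is, $\langle f(u)-f(v),u-v\rangle\ge0$ for all $u,v\in H$.*

*Proof* In case 1, (A4) follows from compactness and (A5) from the continuity of $r$.

In case 2, let $\{u^n\}$ be bounded and $u^n-w^n\to0$. Every subsequence has a further subsequence along which $u^n$ and $w^n$ have a common weak limit. Hence $f(u^n)-f(w^n)\to0$, which proves (A4).

It remains to check (A5) in cases 2 and 3. Let $u^n\rightharpoonup u$ and $r(u^n)\to0$. The points $v^n=u^n-r(u^n)\in C$ converge weakly to $u$, so $u\in C$. For $v\in C$, (2.1) gives $\mu\langle f(u^n),v-v^n\rangle\ge\langle r(u^n),v-v^n\rangle\to0$. As $\{f(u^n)\}$ is bounded,

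$$\liminf_{n\to\infty}\langle f(u^n),v-u^n\rangle\ge0.$$

In case 2 this says that $\langle f(u),v-u\rangle\ge0$. In case 3 it implies $\langle f(v),v-u\rangle\ge0$ for all $v\in C$. Following Minty [14], replace $v$ by $u+\theta(v-u)$, divide by $\theta$ and let $\theta\downarrow0$ to obtain $\langle f(u),v-u\rangle\ge0$. □

**Remark 4.1** Inequalities (4.1)-(4.3) use only (A1)-(A3). If a subsequence of $\{x^k\}$ converges in norm to $\bar x$, then (4.1), (4.2) and continuity give $r(\bar x)=0$, and (4.3) gives $x^k\to\bar x$. So under (A1)-(A3) alone, the sequence either converges in norm to a solution or has no norm cluster point.

## 5 Failure of convergence in infinite dimension

Recall that $f$ is pseudomonotone if $\langle f(u),v-u\rangle\ge0$ implies $\langle f(v),v-u\rangle\ge0$. In this section $H$ is infinite-dimensional and the parameters of Algorithm 3.1 are fixed. We take $C=H$ and $c\equiv-1$, so that $C_k=H$ and $r=\mu f$.

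Let $\nu$ be Lebesgue measure on $[1/2,1]$ plus a unit mass at $1$. Regard $E=L^2(\nu;\mathbb C)$ as a real Hilbert space with inner product $\operatorname{Re}\int u\bar v\,d\nu$. Since $E$ is separable, we may identify it with a closed subspace of $H$. Define a linear operator $A$ on $H$ by

$$(Ax)(t)=it\,x(t)\quad(x\in E),\qquad Ax=x\quad(x\in E^\perp).$$

Then $A$ is monotone and $\|x\|/2\le\|Ax\|\le\|x\|$. For $x\in E$,

$$\langle Ax,x\rangle=\langle A^2x,Ax\rangle=0,\qquad\langle A^2x,x\rangle=-\|Ax\|^2.$$

Both examples have the form

$$f(x)=b(x)Ax,\qquad b:H\to(0,\infty)\text{ continuous and bounded}. \tag{5.1}$$

Every such $f$ is pseudomonotone, because $A$ is monotone and $b>0$. It also has $\mathrm{SOL}(C,f)=\{0\}$ and satisfies (A1)-(A3).

We first compute one step of the algorithm from $x\in E\setminus\{0\}$. Put $s=b(x)$, so that $r=\mu sAx$. A trial point $w=x-\gamma^mr$ satisfies $\langle Aw,r\rangle=\langle Ax,r\rangle=\|r\|^2/(\mu s)$. Therefore (3.1) accepts $w$ if and only if

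$$b(w)\ge(1-\mu\sigma)b(x). \tag{5.2}$$

Let $\eta$ be the accepted step, and put $\delta=\eta s$, $z=x-\mu\delta Ax$ and $q=b(z)/s$. Then $d=sg$, where

$$g=aAx-a'A^2x,\qquad a=\alpha\mu\eta+\beta+\alpha\mu q,\qquad a'=\alpha\mu^2q\delta.$$

The next iterate is $x-\kappa\eta\|r\|^2d/\|d\|^2$, which equals

$$T(x;s,\eta,q):=x-\lambda g,\qquad\lambda=\kappa\mu^2\delta\,\frac{\|Ax\|^2}{\|g\|^2}. \tag{5.3}$$

Formula (5.3) makes sense before any $b$ has been chosen. Put $B=1+2\mu^2$, and call $(s,\eta,q)$ *admissible* if $s,\eta\in(0,1]$ and $q\in[1,B]$. Write $X\asymp Y$ if $X/Y$ lies between two positive constants depending only on the parameters of the algorithm.

For admissible triples, $a\asymp1$ and $a'\asymp\delta\le1$. Hence $\|g\|^2=a^2\|Ax\|^2+a'^2\|A^2x\|^2\asymp\|Ax\|^2$ and $\lambda\asymp\delta$. Writing $x^+=T(x;s,\eta,q)$, we obtain

$$x^+(t)=(1-i\tau t-\rho t^2)\,x(t),\qquad\tau=\lambda a\asymp\delta,\quad\rho=\lambda a'\asymp\delta^2. \tag{5.4}$$

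Since $0<\kappa<\alpha$, we also have

$$\|x\|^2-\|x^+\|^2=2\lambda a'\|Ax\|^2-\lambda^2\|g\|^2=\lambda\mu^2\delta(2\alpha q-\kappa)\|Ax\|^2\asymp\delta^2\|x\|^2. \tag{5.5}$$

**Lemma 5.1** *Let $x^0\in E$ be a positive constant function, and let $x^{k+1}=T(x^k;s_k,\eta_k,q_k)$ with admissible triples. Suppose that $\delta_k=\eta_ks_k$ satisfies $\sum\delta_k=\infty$ and $\sum\delta_k^2<\infty$. Then:*

1. *$\{x^k\}$ does not converge weakly, and $0$ is not one of its weak cluster points.*
2. *If each $\Theta_k\subset[0,\mu]$ is finite, then every subset of $\{x^k-\theta Ax^k:k\ge0,\ \theta\in\Theta_k\}$ is norm closed.*

*Proof* The multipliers $p_k(t)=1-i\tau_kt-\rho_kt^2$ in (5.4) have nonzero imaginary part on $[1/2,1]$. In particular $x^k\neq0$ for all $k$. Moreover,

$$|e^{i\tau_kt}p_k(t)-1|=|p_k(t)-e^{-i\tau_kt}|\le\tau_k^2/2+\rho_k,$$

and the right side is summable. Thus $\prod_ke^{i\tau_kt}p_k(t)$ converges uniformly to a continuous function without zeros. With $L_k=\tau_0+\dots+\tau_{k-1}$, it follows that

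$$x^k(t)=e^{-iL_kt}\bigl(\varphi(t)+o(1)\bigr)\quad\text{uniformly on }[1/2,1], \tag{5.6}$$

where $\varphi$ is continuous and $\min|\varphi|>0$.

Now $L_k\to\infty$ and $L_{k+1}-L_k\to0$. So the cluster set of $\{x^k(1)\}$ is the whole circle of radius $|\varphi(1)|$. Evaluation at the atom $1$ is a bounded linear map $E\to\mathbb C$, and assertion 1 follows.

For assertion 2, suppose that $u^j=x^{k_j}-\theta_jAx^{k_j}$ converges in norm, with $k_j\to\infty$ and $\theta_j\in[0,\mu]$. By (5.6) and the Riemann-Lebesgue lemma, the restrictions of $u^j$ to $[1/2,1)$ tend weakly to $0$. They must then tend to $0$ in norm. This is impossible, because $|u^j(t)|\ge|x^{k_j}(t)|\ge\frac12\min|\varphi|$ for large $j$. Hence a convergent sequence in the given set takes only finitely many values, and its limit is one of them. □

**Theorem 5.1** *Let $H$ be infinite-dimensional, let $C=H$, and fix any parameters allowed in Algorithm 3.1. There exist a pseudomonotone $f$ satisfying (A1)-(A3) and a starting point such that the iterates do not converge weakly and have no weak cluster point in $\mathrm{SOL}(C,f)$. In addition, $f$ can be chosen to have either one of the following properties:*

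- *(a) $f$ is Lipschitz continuous on $H$, so that (A4) holds;*
- *(b) $f$ satisfies (A5).*

*Proof* In each case we construct a sequence as in Lemma 5.1, and then a function $b$ in (5.1) for which the algorithm generates that sequence. This suffices by Lemma 5.1(1).

(a) Use the triples

$$s_k=\|x^k\|^2-1,\qquad\eta_k=1,\qquad q_k=1+\mu^2s_k\|Ax^k\|^2.$$

Whenever $0<s_k\le1$, the triple is admissible and (5.5) gives

$$K^{-1}s_k^2\le s_k-s_{k+1}\le Ks_k^2, \tag{5.7}$$

where $K\ge1$ depends only on the parameters. Choose the positive constant function $x^0$ so that $s_0=1/(2K)$. By induction, $0<s_k/2\le s_{k+1}\le s_k$ for all $k$. The left inequality in (5.7) gives $\sum s_k^2\le Ks_0$. The right one gives $1/s_{k+1}-1/s_k\le2K$, so $\sum s_k=\infty$. Thus Lemma 5.1 applies.

Put $z^k=x^k-\mu s_kAx^k$, and note that $\|z^k\|^2-1=q_ks_k\in(0,B]$. The set $\Gamma=\{x^k,z^k:k\ge0\}$ is closed by Lemma 5.1(2), and it does not meet the unit sphere. Hence

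$$b(x)=\min\Bigl\{B,\ \bigl|\|x\|^2-1\bigr|+\operatorname{dist}(x,\Gamma)\Bigr\}$$

is positive everywhere. It is Lipschitz on bounded sets and equals $B$ outside a ball, so $f$ is Lipschitz on $H$.

We have $b(x^k)=s_k$ and $b(z^k)=q_ks_k\ge s_k$. By (5.2), the line search at $x^k$ accepts its first trial point, which is $z^k$. By (5.3), the next iterate is $x^{k+1}$.

(b) Let $m_k$ be the least integer $m\ge0$ with $\gamma^m\le1/(k+1)$. Take $x^0\equiv1$, $s_k=q_k=1$ and $\eta_k=\gamma^{m_k}$. Since $\gamma/(k+1)<\eta_k\le1/(k+1)$, Lemma 5.1 applies. Put $w^{k,m}=x^k-\mu\gamma^mAx^k$ and

$$\Gamma=\{x^k,w^{k,m_k}:k\ge0\},\qquad W=\{w^{k,m}:k\ge0,\ 0\le m<m_k\}.$$

By (5.4), $x^k$ is a polynomial in $t$ of degree exactly $2k$, and $w^{k,m}$ has degree $2k+1$. For fixed $k$, different $m$ give different polynomials. The nonempty sets $\Gamma$ and $W$ are therefore disjoint, and they are closed by Lemma 5.1(2). With $\varepsilon=(1-\mu\sigma)/2$, define

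$$b(x)=\varepsilon+(1-\varepsilon)\frac{\operatorname{dist}(x,W)}{\operatorname{dist}(x,W)+\operatorname{dist}(x,\Gamma)}.$$

This function is continuous, takes values in $[\varepsilon,1]$, and equals $1$ on $\Gamma$ and $\varepsilon$ on $W$. By (5.2), the line search at $x^k$ rejects every $m<m_k$ and accepts $m_k$. By (5.3), the next iterate is $x^{k+1}$. Finally, $\|r(x)\|\ge\mu\varepsilon\|x\|/2$ for all $x$, which implies (A5). □

**Remark 5.1** The failure of [5, Theorem 4.1] does not depend on the choice $C=H$. In either example take $c(x)=\|x\|^2-R^2$, with $R$ so large that the ball $C$ contains all the points $x^k$ and $y^k$. The iterates are unchanged, because $y^k\in C$ and $P_{H_k}(x^k)\in C\subset C_k$. A solution $x^*$ satisfies $\langle Ax^*,v\rangle\ge\langle Ax^*,x^*\rangle\ge0$ for all $v\in C$, so $0$ is still the only solution.

## 6 Convergence of the modified subgradient double projection algorithm

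Let $S:H\to H$ be nonexpansive, and let $\{\alpha_k\}$ lie in a compact subset of $(0,1)$. Algorithm 5.1 of [5] replaces the update $x^{k+1}=\hat x^k$ by

$$x^{k+1}=\alpha_kx^k+(1-\alpha_k)S\hat x^k. \tag{6.1}$$

Lemmas 4.1 and 4.2 do not use the update rule, so they still apply. We also need Browder's demiclosedness principle (see [12]): if $u^n\rightharpoonup u$ and $u^n-Su^n\to0$, then $Su=u$.

**Theorem 6.1** *Assume (A1)-(A5), and suppose that $F=\operatorname{Fix}(S)\cap\mathrm{SOL}(C,f)$ is nonempty. Then every infinite sequence generated with the update (6.1) converges weakly to a point of $F$.*

*Proof* For $x^*\in F$, expand the square and use nonexpansiveness, Lemma 4.1 and (2.2) to obtain

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-(1-\alpha_k)\|x^k-\hat x^k\|^2-\alpha_k(1-\alpha_k)\|x^k-S\hat x^k\|^2.$$

Thus $\|x^k-x^*\|$ converges, $x^k-\hat x^k\to0$ and $x^k-S\hat x^k\to0$. It follows that $x^k-Sx^k\to0$, and Lemma 4.2 gives $r^k\to0$. By Browder's principle and (A5), every weak cluster point lies in $F$. Apply Lemma 2.1. □

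## 7 Conclusion

Corollary 4.1 and Theorem 5.1 show that [5, Theorem 4.1], with continuity in its usual sense, holds exactly in finite-dimensional spaces. With (A4) and (A5) added it holds in every Hilbert space, and the proof reduces to the separation lemma, the three inequalities (4.1)-(4.3) and Opial's argument. In infinite dimension, pseudomonotonicity cannot replace either added assumption. We have not determined whether (A4) can be omitted there when $f$ is monotone.

### References

1. Solodov, MV, Svaiter, BF: A new projection method for variational inequality problems. *SIAM J. Control Optim.* **37**, 765-776 (1999)
2. He, YR: A new double projection algorithm for variational inequalities. *J. Comput. Appl. Math.* **185**, 166-173 (2006)
3. Zheng, L: New double projection algorithm for solving variational inequalities. *J. Appl. Math.* **2013**, Article ID 714397 (2013)
4. Censor, Y, Gibali, A, Reich, S: The subgradient extragradient method for solving variational inequalities in Hilbert space. *J. Optim. Theory Appl.* **148**, 318-335 (2011)
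5. Zheng, L: The subgradient double projection method for variational inequalities in a Hilbert space. *Fixed Point Theory Appl.* **2013**, 136 (2013)
6. Iusem, AN, Nasri, M: Korpelevich's method for variational inequality problems in Banach spaces. *J. Glob. Optim.* **50**, 59-76 (2011)
7. Shehu, Y, Iyiola, OS: Weak convergence for variational inequalities with inertial-type method. arXiv:2101.08057 (2021)
8. Măruşter, Ş: The solution by iteration of nonlinear equations in Hilbert spaces. *Proc. Am. Math. Soc.* **63**, 69-73 (1977)
9. Bauschke, HH, Chen, J, Wang, X: A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition. arXiv:1211.1639 (2012)
10. Vuong, PT: On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities. *J. Optim. Theory Appl.* **176**, 399-409 (2018)
11. Genel, A, Lindenstrauss, J: An example concerning fixed points. *Isr. J. Math.* **22**, 81-86 (1975)
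12. Bauschke, HH, Combettes, PL: *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, New York (2011)
13. Opial, Z: Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Am. Math. Soc.* **73**, 591-597 (1967)
14. Minty, GJ: Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29**, 341-346 (1962)
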